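# Concentration of Contractive Stochastic Approximation: Exact Tails under Unbounded Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove maximal concentration bounds for stochastic approximation (SA) with a contractive mean operator and *unbounded* multiplicative noise. The norm is arbitrary, the noise may have a Markovian component, and the stepsizes $\alpha/(k+h)^z$ do not depend on the confidence level. The bound is the sum of a sub-Gaussian term and a transient term. If the relative size of the noise has a Weibull tail of shape $q$, the worst-case error has a log-Weibull tail of shape $\min\{1+zq,1/(1-z)\}$. We find the optimal constant in the exponent whenever $z\ge1-1/q$. For scalar Gaussian noise of variance $s^2$ and $z=1$, the tail is $\exp(-(1+o(1))\log^3x/(12\alpha^2s^2))$. For linear SA with irreducible noise, we express the exact constant of each instance through a joint spectral radius. In particular, stochastic gradient descent for Gaussian least squares with $1/k$ stepsizes has a lognormal-type tail.

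## 1 Introduction

Stochastic approximation [17] solves a fixed-point equation $\bar F(x)=x$ in $\mathbb R^d$ from noisy evaluations of $\bar F$, using the recursion
$$x_{k+1}=x_k+\alpha_k(F(x_k,Y_k)-x_k),\qquad \alpha_k=\frac{\alpha}{(k+h)^z}.\tag{1}$$
Throughout, $x_0$ is deterministic, $\alpha>0$, $h\ge1$, and $z\in(0,1]$. The operator $\bar F$ contracts towards $x^*$ by a factor $\gamma_c$ in a norm $\|\cdot\|_c$. In optimization and reinforcement learning, the noise $w_k=F(x_k,Y_k)-\bar F(x_k)$ typically grows with the iterate. Its natural measure is then the relative size
$$\xi_k=\|w_k\|_c/(1+\|x_k\|_c).$$

Chen, Maguluri, and Zubeldia [7] assume that the noise is conditionally unbiased and that $\xi_k\le\sigma$ almost surely (a.s.). Let $D=\sigma+\gamma_c-1$. For $D>0$, $z=1$, and sufficiently large $\alpha$ and $h$, their main theorem gives, with probability at least $1-\delta$,
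$$\|x_k-x^*\|_c^2=\mathcal O\big((\log(1/\delta)+\log k)^{\lceil2\alpha D\rceil+1}/k\big)\quad\text{for all }k.$$

Later work has sharpened this theorem but still requires the coefficient of the multiplicative noise to be bounded. This excludes even stochastic gradient descent (SGD) for least squares with Gaussian covariates. We remove the requirement and determine the resulting tail. With $L=2+\log(1/\delta)$ and $\tau_k=\sum_{i<k}\alpha_i$, our bound has the form
$$\|x_k-x^*\|_c\le C\sqrt{\alpha_k(L+\log(1+\tau_k))}+\Psi(L)(k+h)^{-\nu}\quad\text{for all }k.$$

| Noise shape | Stepsize | $\Psi(L)$ | Optimality |
|---|---|---|---|
| $q<\infty$ | $z>1-1/q$ | $\exp((c+o(1))L^{1/(1+zq)})$ | including $c$ |
| $q<\infty$ | $z=1-1/q$ | $\exp((c+o(1))L^{1-z}\log^zL)$ | including $c$ |
| $q\le\infty$ | $z<1-1/q$ | $\exp(\mathcal O(L^{1-z}))$ | order of the exponent |
| $q=\infty$ | $z=1$ | $\mathcal O(L^{\nu+\alpha D})$ | up to a constant factor |

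*Table 1: Summary of results. Here $q=2$ is sub-Gaussian noise, and $q=\infty$ is bounded noise with $D>0$.*

Our contributions are as follows.

- *Unbounded Multiplicative Noise.* Theorem 2.1 proves the bound above, and Theorem 2.3 gives matching lower bounds. There is a phase transition at $z=1-1/q$.
- *Exact Tails of Individual Instances.* Theorem 5.1 gives the logarithmic tail asymptotics of linear SA, with the exact constant, for a general class of unbounded noise distributions.
- *Bounded Noise.* As a by-product, in the setting of [7] the squared error is $\mathcal O((L^{2\alpha D+1}+\log\log k)/k)$, for every $h\ge1$ and every $\alpha>1/(2(1-\gamma_c))$.

### 1.1 Challenges & Our Techniques

The argument of [7] starts from an a.s. bound on the iterates and refines it using moment-generating functions. Under Gaussian multiplicative noise there is no such bound, and the moment-generating function of the error can be infinite after three steps. We work with moments of large order $p$ instead.

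*Step 1: A Drift Inequality for High Powers.* We show that the $p$-th power of a smoothed norm of the error contracts once $\alpha_k$ is below a small multiple of $p^{-1/\min(q,1)}$.

*Step 2: Supermartingales on Blocks.* We apply this inequality on successive blocks of time, with a different $p$ on each block. This gives a sub-Gaussian maximal bound after a burn-in that is polynomial in $L$.

*Step 3: The Initial Phase.* Before the drift inequality applies, one step multiplies the $p$-th moment by at most a factor given by a scalar optimization problem. The logarithms of these factors form a Riemann sum, whose limit yields the exact constant.

### 1.2 Related Literature

*General Stochastic Approximation.* Qian et al. [16] extend [7] to Markovian noise, with a sub-polynomial rate. The closest work is that of Agrawal, Maguluri, and Zubeldia [1]. For bounded Markovian multiplicative noise with $D>0$, they bound the squared error by $\mathcal O(L^{2\alpha D}(L+\log k)/k)$ when $z=1$. When $z<1$, their bound contains a factor $\exp(L^a)$ with $a>(1-z)/z$. They leave open the iterated-logarithm rate and whether the tail is lighter than Pareto for $z\le1/2$. Theorem 2.1 gives both for contractive operators. Their paper also treats a Lyapunov condition more general than contraction, and additive noise with arbitrary tails, which we do not. The survey [5, Appendix B] uses a scalar Gaussian example to explain why its super-polynomial bounds need bounded noise. Theorem 2.3 finds the exact tail of examples of that type.

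*Confidence-Dependent Stepsizes.* Chandak [4] obtains a sub-Gaussian maximal bound for bounded $\xi_k$ by taking $h$ of order $L$. Pham et al. [15] obtain iterated-logarithm bounds, also with stepsizes that depend on $\delta$. Proposition 3.3 with $n=0$ is a result of this kind for unbounded noise.

*Linear Stochastic Approximation.* With a constant stepsize, high moments can be infinite and tails are polynomial [10, 12, 13, 18]. Moment bounds of fixed order for unbounded random matrices appear in [11].

*Borrowed Techniques.* The smoothed norm is from [6], and its combination with Ville's inequality is from [7]. The correction for Markovian bias is the Poisson-equation method of [3]. The observation that $p$-th moments need stepsizes of order $1/p$ appears in [10, 18]. Union bounds over blocks go back to [8]. Lemma 4.1 is a form of Kasahara's Tauberian theorem [14].

*In summary*, we know of no earlier maximal bound for contractive SA that identifies the tail under unbounded multiplicative noise.

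Section 2 states the main results, and Sections 3 and 4 prove them. Section 5 treats linear SA.

## 2 Main Results

Let $\{\mathcal F_k\}$ be a filtration such that $Y_k$ is $\mathcal F_{k+1}$-measurable.

**Assumption 2.1.** There exist $x^*\in\mathbb R^d$ and $\gamma_c\in[0,1)$ such that $\|\bar F(x)-x^*\|_c\le\gamma_c\|x-x^*\|_c$ for all $x$.

**Assumption 2.2.** There exist $\sigma>0$ and $q\in(0,\infty]$ with the following property. If $q<\infty$, then for every $s>\sigma$ there is $C_s<\infty$ such that
$$\mathbb E[\exp((\xi_k/s)^q)\mid\mathcal F_k]\le C_s\quad\text{a.s. for all }k.$$
If $q=\infty$, then $\xi_k\le\sigma$ a.s. for all $k$.

**Assumption 2.3.** There exist $B\ge0$ and $\mathcal F_k$-measurable vectors $u_k$ such that, a.s. for all $k$,
$$\|u_k\|_c\le B(1+\|x_k\|_c),\qquad\|\mathbb E[w_k+u_{k+1}-u_k\mid\mathcal F_k]\|_c\le B\alpha_k(1+\|x_k\|_c).$$

The setting of [7] corresponds to $q=\infty$ and $u_k=0$.

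Assumption 2.3 also covers Markovian noise. Suppose that $F(x_k,Y_k)=H(x_k,S_k)+Z_k$, where $\{S_k\}$ is a finite irreducible Markov chain with respect to $\{\mathcal F_k\}$ with transition matrix $P$. Suppose also that each $H(\cdot,s)$ is Lipschitz, $\bar F$ is the stationary mean of $H$, and $\mathbb E[Z_k\mid\mathcal F_k]=0$. The Poisson equation $\hat H-P\hat H=H-\bar F$ has a solution that is Lipschitz in $x$. With $u_k=\hat H(x_k,S_k)$, the conditional expectation in Assumption 2.3 equals
$$\mathbb E[\hat H(x_{k+1},S_{k+1})-\hat H(x_k,S_{k+1})\mid\mathcal F_k],$$
which has the required size by (1) and Assumptions 2.1 and 2.2.

### 2.1 Stochastic Approximation with Unbounded Multiplicative Noise

For $q<\infty$, define
$$g(c)=\sup_{u\ge0}\{\log(1+u)-cu^q\},\quad r=\frac1{zq},\quad G=\int_0^\infty g(v^{zq})\,dv,\quad\Theta=((1+r)G)^{zq}.$$
Appendix A.1 shows that $G<\infty$ exactly when $z>1-1/q$. In that case, for $q\ge1$,
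$$\Theta=\frac1q\,\mathrm{Beta}\Big(1-\frac{q-1}{zq},\frac1z\Big)^{zq},\tag{2}$$
which equals $q^{q-1}$ when $z=1$.

**Theorem 2.1.** *Suppose that Assumptions 2.1–2.3 hold. Fix $\nu\ge z/2$, with $\nu<\alpha(1-\gamma_c)$ if $z=1$. There exist a constant $C$ and a function $\Psi$ with the following property. For any $\delta\in(0,1)$ and $K\ge0$, with probability at least $1-\delta$, we have for all $k\ge K$ that*
$$\|x_k-x^*\|_c\le C\sqrt{\alpha_k\big(L+\log(1+\tau_k-\tau_K)\big)}+\frac{\Psi(L)}{(k+h)^\nu},\tag{3}$$
*where $L=2+\log(1/\delta)$. As $L\to\infty$, the function $\Psi$ behaves as follows.*

1. *If $q<\infty$ and $z>1-1/q$, then $\log\Psi(L)\sim[(1+zq)\Theta(\alpha\sigma)^qL]^{1/(1+zq)}$.*
2. *If $q<\infty$ and $z=1-1/q$, then $\log\Psi(L)\sim\alpha\sigma L^{1-z}(z\log L)^z$.*
3. *If $z<1-1/q$, then $\log\Psi(L)=\mathcal O(L^{1-z})$.*
4. *If $q=\infty$ and $z=1$, then $\Psi(L)$ is $\mathcal O(L^{\nu+\alpha D})$ for $D>0$, $\mathcal O(L^\nu\log L)$ for $D=0$, and $\mathcal O(L^\nu)$ for $D<0$.*

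*Both $C$ and $\Psi$ depend only on $\alpha,h,z,\nu,x_0$ and the norm, point, and constants in the assumptions.*

When $z=1$, the first term in (3) is of order $\sqrt{L/k}$ at $k=K$, and of order $\sqrt{(L+\log\log k)/k}$ uniformly in time. Sample means are a special case of (1), so the central limit theorem and the law of the iterated logarithm show that these orders are optimal. When $\nu>z/2$, the heavy tail enters only through a term of lower order in $k$.

To state the result as a tail bound, define the normalized maximal error
$$X=\sup_{k\ge0}\frac{\|x_k-x^*\|_c}{\sqrt{\alpha_k\log(2+\tau_k)}},$$
and, for large $t$, the rate function
$$I(t)=\begin{cases}\dfrac{t^{1+zq}}{(1+zq)\Theta(\alpha\sigma)^q},&z>1-1/q,\\[2ex]\dfrac{t^q}{(\alpha\sigma)^q((q-1)\log t)^{q-1}},&z=1-1/q.\end{cases}$$
The expressions in cases 1 and 2 are asymptotic to $I^{-1}(L)$. With $K=0$, the bound (3) gives
$$\mathbb P\big(X>C(\sqrt L+\Psi(L))\big)\le e^{2-L}\tag{4}$$
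for a possibly larger $C$. This proves the following corollary.

**Corollary 2.2.** *In cases 1 and 2, $\mathbb P(X>x)\le\exp(-(1-o(1))I(\log x))$ as $x\to\infty$. In case 3, $\mathbb P(X>x)\le\exp(-c(\log x)^{1/(1-z)})$ for some $c>0$ and all large $x$. In all four cases, every moment of $X$ is finite.*

### 2.2 A Matching Impossibility Result

**Example 2.1.** Let $d=1$, $x_0=1$, $\alpha_0\le1/2$, and $F(x,y)=(\gamma_c+y)x$. Let $\{Y_k\}$ be i.i.d. and symmetric. If $q<\infty$, assume that $\log\mathbb P(Y_0>t)\sim-(t/\sigma)^q$. If $q=\infty$, let $Y_0=\pm\sigma$ and assume that $D>0$.

Assumptions 2.1–2.3 hold with $x^*=0$ and $u_k=0$.

**Theorem 2.3.** *Consider Example 2.1 with $\nu$ as in Theorem 2.1. Let $C$ and $\Psi$ be any constant and function for which (3) holds with $K=0$ and every $\delta$.*

1. *In cases 1 and 2, $\log\mathbb P(X>x)\sim-I(\log x)$ and $\log\Psi(L)\ge(1-o(1))I^{-1}(L)$.*
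2. *In case 3, $\log\Psi(L)=\Omega(L^{1-z})$. In case 4, $\Psi(L)=\Omega(L^{\nu+\alpha D})$.*

For instance, if $Y_k\sim\mathcal N(0,s^2)$, then $q=2$ and $\sigma^2=2s^2$. We obtain
$$-\log\mathbb P(X>x)\sim\frac{\log^3x}{12\alpha^2s^2}\quad(z=1),\qquad-\log\mathbb P(X>x)\sim\frac{\log^2x}{2\alpha^2s^2\log\log x}\quad(z=\tfrac12).$$

## 3 Proof of Theorem 2.1

Write $\tilde x_k=x_k-x^*$, $\lambda=1-\gamma_c$, and $\bar q=\min(q,1)$. Let $\beta=\nu/\alpha$ if $z=1$, and $\beta=\lambda/2$ otherwise. Set $\eta=(\lambda-\beta)/5>0$.

The constant $C$ may change from line to line. It never depends on $k,p,R,L$, or $K$. In Sections 3.1 and 3.2, it does not depend on $h$ or $x_0$ either.

### 3.1 A Drift Inequality for High Powers

We use the generalized Moreau envelope in the following form.

**Lemma 3.1** ([6, Lemma 2.1]). *For every $\epsilon>0$ there exist a norm $|\cdot|$ and a constant $C_M\ge1$ such that $|x|\le\|x\|_c\le(1+\epsilon)|x|$, the function $M=|\cdot|^2/2$ is differentiable, and*
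$$|x+y|^2\le|x|^2+2\langle\nabla M(x),y\rangle+C_M|y|^2\quad\text{for all }x,y.$$

Fix this norm with $\epsilon=\eta$, and define
$$y_k=\tilde x_k+\alpha_ku_k,\qquad V_R(y)=(R^2+|y|^2)^{1/2},\qquad\omega_k(p)=\sqrt{p\alpha_k}+p^{1/\bar q}\alpha_k.$$
When $\alpha_k\le1$ and $B\alpha_k\le1/2$, Assumption 2.3 gives
$$|y_k|\le C(\|\tilde x_k\|_c+\alpha_k),\qquad\|\tilde x_k\|_c\le C(|y_k|+\alpha_k).\tag{5}$$

**Proposition 3.2.** *There exists $C_1\ge\max(1,2B)$ such that, whenever $p\ge2$ and $C_1\omega_k(p)\le R\le1$,*
$$\mathbb E[V_R(y_{k+1})^p\mid\mathcal F_k]\le e^{-(\beta+2\eta)p\alpha_k}\,V_{Re^{\lambda\alpha_k}}(y_k)^p.$$

*Proof.* In this proof, $C$ does not depend on $C_1$. The hypothesis forces $\alpha_k\le1/C_1$, so we may assume that $\alpha_k$ is small. By (1),
$$y_{k+1}=(1-\alpha_k)y_k+\alpha_k(\bar F(x_k)-x^*)+\alpha_k(w_k+u_{k+1}-u_k)+\alpha_k^2u_k-(\alpha_k-\alpha_{k+1})u_{k+1}.$$
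We have $0\le\alpha_k-\alpha_{k+1}\le\alpha_k^2/\alpha$. The assumptions and (5) also give
$$|\bar F(x_k)-x^*|\le(\gamma_c+\eta)|y_k|+C\alpha_k(1+|y_k|),$$
$$|w_k|+|u_k|+|u_{k+1}|\le C(1+\xi_k)(1+|y_k|).$$
Let $m=\mathbb E[y_{k+1}\mid\mathcal F_k]$ and $\Delta=y_{k+1}-m$. Using Assumption 2.3 and $\mathbb E[\xi_k\mid\mathcal F_k]\le C$, we obtain
$$|m|\le(1-(\beta+4\eta)\alpha_k)|y_k|+C\alpha_k^2(1+|y_k|),\tag{6}$$
$$|y_{k+1}-y_k|\le C\alpha_k(1+\xi_k)(1+|y_k|).\tag{7}$$

*The fluctuation.* By (7), $|m-y_k|\le C\alpha_k(1+|y_k|)$. Since $\alpha_k$ is small, $1+|y_k|\le2(1+|m|)$. Also, $1+|y|\le2V_R(y)/R$ for all $y$, because $R\le1$. Therefore,
$$\theta:=\frac{|\Delta|}{V_R(m)}\le a(1+\xi_k),\qquad\text{where }a=\frac{C\alpha_k}R.$$
The lower bound on $R$ implies
$$pa^{\bar q}\le(C/C_1)^{\bar q},\qquad pa^2\le(C/C_1)^2\alpha_k.\tag{8}$$

Let $Q=V_R(m+\Delta)/V_R(m)$. The function $V_R$ is $1$-Lipschitz, so $|Q-1|\le\theta$. Taylor's formula gives
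$$Q^p\le1+p(Q-1)+\tfrac12p^2\theta^2(1+\theta)^p.$$
By Lemma 3.1,
$$Q-1\le\frac{Q^2-1}2\le\frac{\langle\nabla M(m),\Delta\rangle}{V_R(m)^2}+\frac{C_M}2\theta^2,$$
and the inner product has conditional mean zero. Since $\log(1+t)\le t^{\bar q}/\bar q$ for $t\ge0$, it follows that
$$\mathbb E[Q^p\mid\mathcal F_k]\le1+C_Mp^2a^2\,\mathbb E\big[(1+\xi_k)^2\exp\big(pa^{\bar q}(1+\xi_k)^{\bar q}/\bar q\big)\,\big|\,\mathcal F_k\big].$$
By (8) and Assumption 2.2, the last expectation is at most $C$ for all large $C_1$. Using (8) again, for large $C_1$,
$$\mathbb E[Q^p\mid\mathcal F_k]\le e^{\eta p\alpha_k}.\tag{9}$$

*The mean.* By (6) and $R\ge C_1\alpha_k$, for large $C_1$,
$$V_R(m)\le\big(R^2+e^{-2(\beta+4\eta)\alpha_k}|y_k|^2\big)^{1/2}+\frac C{C_1}\alpha_kV_R(y_k)\le e^{-(\beta+3\eta)\alpha_k}V_{Re^{\lambda\alpha_k}}(y_k),$$
where we used $\beta+4\eta\le\lambda$. Combining this with (9) proves the proposition. ∎

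### 3.2 Supermartingales on Blocks

Let $\kappa=2/\bar q-1\ge1$.

**Proposition 3.3.** *There exist $c_0,C>0$ with the following property. If $L\ge2$, $K\ge0$, and $\alpha_nL^\kappa\le c_0$, then with probability at least $1-2e^{-L}$, for all $k\ge\max(n,K)$,*
$$\|\tilde x_k\|_c\le C\sqrt{\alpha_k(L+\log(1+\tau_k-\tau_K))}+C\Big(\frac{n+h}{k+h}\Big)^\nu\|\tilde x_n\|_c.$$

*Proof.* Take $c_0\le1/C_1$. Let $n_0=n$ and $n_{j+1}=\min\{k:\tau_k\ge\tau_{n_j}+1/\eta\}$, so that $1/\eta\le\tau_{n_{j+1}}-\tau_{n_j}\le1/\eta+1$. Define $j_K$ by $n_{j_K}\le\max(n,K)<n_{j_K+1}$, and set
$$p_j=L+2\log\big(2+\min(j,|j-j_K|)\big).$$
Then $|p_{j+1}-p_j|\le1$ and $\sum_je^{-p_j}\le3e^{-L}\sum_{i\ge2}i^{-2}\le2e^{-L}$.

We first check that Proposition 3.2 applies on each block. Since $\alpha_{n_j}\le\min(\alpha_n,\alpha(1+j)^{-z})$,
$$\alpha_{n_j}p_j^\kappa\le C\alpha_nL^\kappa+C\sqrt{\alpha_n}\,(1+j)^{-z/2}\log^\kappa(2+j)\le C\sqrt{c_0}.$$
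For small $c_0$, this gives $\omega_{n_j}(p_j)\le2\sqrt{p_j\alpha_{n_j}}$. For fixed $j$, define the radii
$$R_k=2C_1\sqrt{p_j\alpha_{n_j}}\,e^{\lambda(\tau_{n_{j+1}}-\tau_k)},\qquad n_j\le k\le n_{j+1}.$$
For small $c_0$ and $n_j\le k<n_{j+1}$, they satisfy $C_1\omega_k(p_j)\le R_{k+1}\le1$ and $R_k=R_{k+1}e^{\lambda\alpha_k}$. Hence
$$\Big(e^{(\beta+2\eta)(\tau_k-\tau_{n_j})}\,V_{R_k}(y_k)/V_{R_{n_j}}(y_{n_j})\Big)^{p_j},\qquad n_j\le k\le n_{j+1},$$
is a nonnegative supermartingale started at $1$. By Ville's inequality, it exceeds $e^{p_j}$ with probability at most $e^{-p_j}$. Thus, with probability at least $1-2e^{-L}$, for all $j$ and $n_j\le k\le n_{j+1}$,
$$|y_k|\le e^{1-(\beta+2\eta)(\tau_k-\tau_{n_j})}\big(|y_{n_j}|+C\sqrt{p_j\alpha_{n_j}}\big).\tag{10}$$

It remains to solve this recursion. For $i\ge n$, we have $\nu/(i+h)\le\beta\alpha_i$. This is an equality if $z=1$, and it holds for small $c_0$ if $z<1$. Consequently,
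$$\Big(\frac{k+h}{n_j+h}\Big)^\nu\le e^{\beta(\tau_k-\tau_{n_j})}.$$
Put $v_k=(k+h)^\nu|y_k|$ and $s_k=(k+h)^\nu\sqrt{\alpha_k}$. Then (10) implies
$$v_k\le e\,(v_{n_j}+Cs_{n_j}\sqrt{p_j}),\qquad v_{n_{j+1}}\le e^{-1}(v_{n_j}+Cs_{n_j}\sqrt{p_j}).$$
The sequence $s_k$ is non-decreasing because $\nu\ge z/2$. Therefore, for $n_j\le k<n_{j+1}$,
$$v_k\le ev_n+Cs_k\sum_{i=0}^je^{-(j-i)}\sqrt{p_j+j-i}\le ev_n+Cs_k\sqrt{p_j}.$$
If also $k\ge K$, then $0\le j-j_K\le1+\tau_k-\tau_K$, so $p_j\le L+2\log(3+\tau_k-\tau_K)$. The result follows from (5), since $((n+h)/(k+h))^\nu\alpha_n\le\sqrt{\alpha_k}$. ∎

### 3.3 Moment Growth in the Initial Phase

In this subsection, $q<\infty$. Define
$$W_k=1+\|x^*\|_c+\|\tilde x_k\|_c,\qquad\Phi(p)=\log\sup_k\mathbb E[W_k^p],\qquad N_p=\lceil C_2\,p^{1/(z\bar q)}\rceil.$$
For large $C_2$, we have $C_1\omega_k(p)\le1$ for all $p\ge2$ and $k\ge N_p$. Proposition 3.2 with $R=1$ then gives
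$$\|V_1(y_{k+1})\|_{L^p}\le e^{-2\eta\alpha_k}\big(\|V_1(y_k)\|_{L^p}+2\alpha_k\big).$$
By induction, $\|V_1(y_k)\|_{L^p}\le\max(\|V_1(y_{N_p})\|_{L^p},1/\eta)$ for $k\ge N_p$. By (5),
$$\Phi(p)\le Cp+\log\max_{k\le N_p}\mathbb E[W_k^p].\tag{11}$$

For the first $N_p$ steps we use only the size of the noise. By (1),
$$W_{k+1}\le a_k(1+\alpha_k\xi_k)W_k,\qquad a_k=\max(1,|1-\alpha_k|+\gamma_c\alpha_k),$$
and $a_k=1$ for all but finitely many $k$. The definition of $g$, with $u=\alpha_k\xi_k$, gives
$$(1+\alpha_k\xi_k)^p\le\exp\Big(p\,g\Big(\frac1{p(s\alpha_k)^q}\Big)\Big)\exp((\xi_k/s)^q).\tag{12}$$
Taking conditional expectations and using (11), we have for every $s>\sigma$ that
$$\Phi(p)\le T_s(p)+N_p\log C_s+Cp,\qquad T_s(p):=p\sum_{k<N_p}g\Big(\frac1{p(s\alpha_k)^q}\Big).\tag{13}$$

To evaluate $T_s(p)$, define
$$\phi(p)=\begin{cases}G(\alpha\sigma)^{1/z}p^{1+r},&z>1-1/q,\\ z\,q^{-1/(q-1)}(\alpha\sigma p)^{1/z}\log p,&z=1-1/q.\end{cases}$$
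The next lemma is proved in Appendix A.1.

**Lemma 3.4.** *Fix $s>0$ and a sufficiently large $C_2$, and let $p\to\infty$. If $z\ge1-1/q$, then $T_s(p)\sim(s/\sigma)^{1/z}\phi(p)$ and $N_p+p\tau_{N_p}=o(\phi(p))$. If $z<1-1/q$, then $T_s(p)+N_p=\mathcal O(p^{1/z})$.*

Letting $p\to\infty$ and then $s\downarrow\sigma$ in (13), we conclude that
$$\Phi(p)\le(1+o(1))\phi(p)\ \text{ if }z\ge1-1/q,\qquad\Phi(p)\le Cp^{1/z}\ \text{ if }z<1-1/q.\tag{14}$$

### 3.4 Completing the Proof

Let $n$ be the first index with $\alpha_nL^\kappa\le c_0$, so $n=\mathcal O(L^{\kappa/z})$. Suppose that $\Lambda(L)$ satisfies
$$\mathbb P\Big(\max_{k\le n}W_k>\Lambda(L)\Big)\le e^{-L}.\tag{15}$$
Use (15) for $k\le n$ and Proposition 3.3 for $k\ge n$. Since $3e^{-L}\le\delta$, we obtain (3) with
$$\Psi(L)=C(n+h)^\nu\Lambda(L).$$
It remains to choose $\Lambda$.

*Cases 1 and 2.* Let $\rho=1+r$ in case 1 and $\rho=1/z$ in case 2. Set $t_p=\rho\phi(p)/p$, which increases continuously to infinity. Direct substitution gives
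$$I(t_p)\sim(\rho-1)\phi(p).\tag{16}$$
By Markov's inequality and (14),
$$\sup_k\mathbb P(W_k>e^{t_p})\le e^{\Phi(p)-pt_p}\le e^{-(1-o(1))I(t_p)}.$$
Since $\log(n+1)=\mathcal O(\log L)$, a union bound gives (15) with $\log\Lambda(L)\sim I^{-1}(L)$. Hence $\log\Psi(L)\sim I^{-1}(L)$.

*Case 3.* Bounded noise satisfies Assumption 2.2 for every finite $q$, so we may assume that $q<\infty$. Markov's inequality with $p=2L^z$ gives $\mathbb P(W_k>e^t)\le\exp(CL-2L^zt)$. A union bound gives (15) with $\log\Lambda(L)=\mathcal O(L^{1-z})$.

*Case 4.* Here $n=\mathcal O(L)$. As in [7], once $\alpha_k\le1$ we have a.s.
$$\|\tilde x_{k+1}\|_c\le(1+D\alpha_k)\|\tilde x_k\|_c+\sigma(1+\|x^*\|_c)\alpha_k.$$
Thus $\max_{k\le n}W_k$ is deterministically $\mathcal O(L^{\alpha D})$ for $D>0$, $\mathcal O(\log L)$ for $D=0$, and $\mathcal O(1)$ for $D<0$. ∎

## 4 Proof of Theorem 2.3

The following lemma, proved in Appendix A.2, converts a lower bound on moments into a lower bound on the tail.

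**Lemma 4.1.** *Let $\phi$ and $I$ be as in case 1 or 2. Suppose that a random variable $Z\ge0$ satisfies*
$$\log\mathbb P(Z>t)\le-(1-o(1))I(t),\qquad\log\mathbb E[e^{pZ}]\ge(1-o(1))\phi(p)$$
*as $t,p\to\infty$. Then $\log\mathbb P(Z>t)\sim-I(t)$.*

In Example 2.1, $x_n=\prod_{k<n}(1-\lambda\alpha_k+\alpha_kY_k)$.

### 4.1 Proof of Part 1

Fix $0<s<\sigma$. There is $\pi_s>0$ such that $\mathbb P(Y_0\ge t)\ge\pi_se^{-(t/s)^q}$ for all $t\ge0$. For $u\ge0$, on the event $\{\alpha_kY_k\ge u\}$, the $k$-th factor is at least $(1-\lambda\alpha_k)(1+u)\ge e^{-2\alpha_k}(1+u)$. Optimizing over $u$ gives
$$\mathbb E|1-\lambda\alpha_k+\alpha_kY_k|^p\ge\pi_se^{-2p\alpha_k}\exp\Big(p\,g\Big(\frac1{p(s\alpha_k)^q}\Big)\Big).$$
By independence and Lemma 3.4,
$$\log\mathbb E|x_{N_p}|^p\ge T_s(p)-2p\tau_{N_p}+N_p\log\pi_s\sim(s/\sigma)^{1/z}\phi(p).$$

The sequence $\alpha_k\log(2+\tau_k)$ is bounded, so $|x_k|\le CX$ for all $k$. Letting $s\uparrow\sigma$ shows that $Z=\log(1+X)$ satisfies the moment condition of Lemma 4.1. Corollary 2.2 supplies the tail condition. Hence $\log\mathbb P(X>x)\sim-I(\log x)$. Every admissible $\Psi$ satisfies (4), which gives the lower bound on $\Psi$. ∎

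### 4.2 Proof of Part 2

Following [7], we force an initial run of expansive steps. Let $a=D$ if $q=\infty$, and $a=1$ otherwise. Put $\pi=\mathbb P(Y_0\ge\lambda+a)\in(0,1/2]$. Let $n$ be the largest integer with $\pi^n>\delta$, so $n\asymp L$ for large $L$.

With probability greater than $\delta$, we have $x_n\ge\prod_{k<n}(1+a\alpha_k)$. For some $c>0$, this product is at least $\exp(cn^{1-z})$ in case 3 and at least $cn^{\alpha D}$ in case 4. This event must intersect the event on which (3) holds. At $k=n$, the first term of (3) is $\mathcal O(L^{(1-z)/2})$, which is negligible in both cases. The lower bounds on $\Psi$ follow. ∎

## 5 Applications

### 5.1 Linear Stochastic Approximation

Theorem 2.3 shows optimality in the worst case. For linear SA, we can find the constant of a given instance. Consider
$$x_{k+1}=x_k+\alpha_k(A_kx_k-b_k),\tag{17}$$
where $\{(A_k,b_k)\}$ is i.i.d. with mean $(\bar A,\bar b)$.

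**Assumption 5.1.** All eigenvalues of $\bar A$ have negative real parts. If $z=1$, the real parts are less than $-1/(2\alpha)$.

**Assumption 5.2.** For some $q\in(0,\infty)$ and $\epsilon>0$, we have $\mathbb E\exp(\epsilon\|b_0\|_2^q)<\infty$. As $t\to\infty$, the matrices $A_0/t$ satisfy a large deviation principle with speed $t^q$ and a good rate function $J$ such that $J(tU)=t^qJ(U)$ for $t>0$.

**Assumption 5.3.** The matrices $U$ with $J(U)<\infty$ are not all zero and have no common invariant subspace other than $\{0\}$ and $\mathbb R^d$. For every $x$, the vector $A_0x-b_0$ is not a.s. constant.

Let $x^*=\bar A^{-1}\bar b$, and define $X$ using any norm. The joint spectral radius of a bounded set $\mathcal M$ of matrices is
$$\operatorname{jsr}(\mathcal M)=\lim_{m\to\infty}\sup_{M_i\in\mathcal M}\|M_m\cdots M_1\|_2^{1/m}.$$
For $c>0$, define
$$g_J(c)=\log\operatorname{jsr}\{e^{-cJ(U)}(I_d+U):J(U)<\infty\},\qquad G_J=\int_0^\infty g_J(v^{zq})\,dv.$$

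**Theorem 5.1.** *Suppose that Assumptions 5.1–5.3 hold and $z>1-1/q$. Then $0<G_J<\infty$ and*
$$\lim_{x\to\infty}\frac{-\log\mathbb P(X>x)}{(\log x)^{1+zq}}=\frac1{(1+zq)\,\alpha^q\,((1+r)G_J)^{zq}}.$$

The proof is in Appendix B. The limit depends on the noise only through $q$ and $J$, and it does not depend on $\bar A$, $h$, or $x_0$.

### 5.2 SGD for Gaussian Least Squares

Let $a_k\sim\mathcal N(0,\Sigma)$ be i.i.d. with $\Sigma\succ0$. Let the responses be $a_k^\top x^*+\varepsilon_k$, where the $\varepsilon_k$ are i.i.d. non-degenerate centered Gaussians independent of $\{a_k\}$. SGD is (17) with $A_k=-a_ka_k^\top$ and $b_k=-a_k(a_k^\top x^*+\varepsilon_k)$.

**Corollary 5.2.** *Let $z=1$ and $\alpha\lambda_{\min}(\Sigma)>1/2$. Let $\chi\approx0.2785$ solve $\log(1/\chi)=1+\chi$. Then*
$$-\log\mathbb P(X>x)\sim\frac{\log^2x}{4\chi(2+\chi)\,\alpha\,\lambda_{\max}(\Sigma)}.$$

*Proof.* The contraction principle, applied to $a_0/\sqrt t$, gives Assumption 5.2 with $q=1$. The rate function is $J(-vv^\top)=v^\top\Sigma^{-1}v/2$, and $J=\infty$ elsewhere. Assumptions 5.1 and 5.3 are immediate.

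For a set of symmetric matrices, the joint spectral radius is the supremum of their operator norms. Let $\ell=\lambda_{\max}(\Sigma)$. Taking $v$ along a top eigenvector of $\Sigma$, with $u=\|v\|_2^2$, gives
$$g_J(2\ell y)=\sup_{u\ge0}\{\log\max(1,u-1)-yu\}=(\log(1/y)-1-y)_+.$$
Integrating over $y\in(0,\chi)$ gives $G_J=\ell\chi(2+\chi)$. Apply Theorem 5.1 with $r=1$. ∎

## 6 Conclusion

Contractive SA does not need bounded multiplicative noise to have a sub-Gaussian leading term and super-polynomial tails. Unbounded noise makes the transient term log-Weibull. We determined its shape for every $z\in(0,1]$, and its exact constant for $z\ge1-1/q$.

*Future Work.* For $z<1-1/q$, we determined only the order of the exponent. We also did not optimize $C$ in (3) or quantify the $o(1)$ terms. Another open problem is to extend Theorem 5.1 to reducible noise.

# Appendices

## A Technical Results for Theorems 2.1 and 2.3

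### A.1 Proof of Lemma 3.4 and Eq. (2)

The function $g$ is nonnegative and non-increasing. It has three further properties.

- For $c\le1$, we have $g(c)\le g(1)+q^{-1}\log(1/c)$, because $1+u\le c^{-1/q}(1+c^{1/q}u)$.
- For $q\le1$, we have $g(c)=0$ when $c\ge1/q$, because $\log(1+u)\le u^q/q$.
- For $q>1$, we have $g(c)\sim(1-1/q)(qc)^{-1/(q-1)}$ as $c\to\infty$. The upper bound uses $\log(1+u)\le u$, and the lower bound takes $u=(qc)^{-1/(q-1)}$.

Thus $f(v)=g(v^{zq})$ is integrable at $0$, and it is integrable at infinity exactly when $z>1-1/q$. Let $n=(\alpha s)^{1/z}p^r$. By monotonicity,
$$T_s(p)=p\sum_{k<N_p}f\Big(\frac{k+h}n\Big)=pn\Big(\int_0^{N_p/n}f(v)\,dv+o(1)\Big).$$

Suppose that $q\le1$. Then $f$ has bounded support and $N_p/n\ge C_2(\alpha s)^{-1/z}$, so the integral equals $G$ for large $C_2$. Moreover, $N_p=\mathcal O(p^r)$ and $\tau_{N_p}=o(N_p)$, so $N_p+p\tau_{N_p}=o(p^{1+r})$.

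Suppose that $q>1$. Then $N_p/n\asymp p^{(q-1)/(zq)}$ and $f(v)\sim(1-1/q)q^{-1/(q-1)}v^{-zq/(q-1)}$. Hence
$$\int_0^{N_p/n}f(v)\,dv=\begin{cases}G+o(1),&z>1-1/q,\\(1+o(1))\,zq^{-1/(q-1)}\log p,&z=1-1/q,\\\mathcal O(p^{(q-1)/(zq)-1}),&z<1-1/q.\end{cases}$$
This gives the claims about $T_s$. Finally, $N_p+p\tau_{N_p}$ is $\mathcal O(p^{1/z})$ for $z<1$ and $\mathcal O(p\log p)$ for $z=1$. Both are $o(\phi(p))$ when $z\ge1-1/q$. This proves Lemma 3.4.

To prove (2), let $q\ge1$ and $c(u)=1/(qu^{q-1}(1+u))$. The function $u\mapsto\log(1+u)-cu^q$ is concave and vanishes at $0$. Its maximum is therefore the integral of the positive part of its derivative:
$$g(c)=\int_0^\infty\frac{(1-c/c(u))_+}{1+u}\,du.$$
Since $\int_0^\infty(1-v^{zq}/c(u))_+\,dv=c(u)^r/(1+r)$, Tonelli's theorem gives
$$(1+r)G=q^{-r}\int_0^\infty u^{-(q-1)r}(1+u)^{-1-r}\,du=q^{-r}\,\mathrm{Beta}(1-(q-1)r,\,qr).\qquad∎$$

### A.2 Proof of Lemma 4.1

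Write $\mathbb E[e^{pZ}]=1+\int_0^\infty pe^{pt}\mathbb P(Z>t)\,dt$, and put $t=yt_p$. Then $pt=\rho y\phi(p)$. By (16), locally uniformly in $y>0$,
$$I(yt_p)/\phi(p)\to(\rho-1)y^{\rho/(\rho-1)}.$$
Fix $\epsilon\in(0,1/2)$, and consider three ranges of $y$ for large $p$.

- The range $y\le1/(2\rho)$ contributes at most $e^{\phi(p)/2}$.
- Since $I(t)/t$ is eventually increasing, there is $y_0>2$ such that $I(t)\ge3pt$ for $y\ge y_0$. This range contributes at most $1$.
- The function $\rho y-(\rho-1)y^{\rho/(\rho-1)}$ attains its maximum value $1$ only at $y=1$. Hence the remaining $y$ with $|y-1|>\epsilon$ contribute at most $e^{(1-c)\phi(p)}$ for some $c>0$.

By the moment hypothesis, the range $|y-1|\le\epsilon$ must contribute at least $e^{(1-o(1))\phi(p)}$. Its contribution is at most $e^{\rho(1+\epsilon)\phi(p)}\mathbb P(Z>(1-\epsilon)t_p)$. Therefore,
$$\log\mathbb P(Z>(1-\epsilon)t_p)\ge-(\rho-1+\rho\epsilon+o(1))\phi(p).$$
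Divide by $I((1-\epsilon)t_p)$, let $p\to\infty$, and then let $\epsilon\downarrow0$. ∎

## B Proof of Theorem 5.1

### B.1 Preliminaries

Since $J$ is homogeneous and has compact level sets, $J(0)=0$ and $\inf_{\|U\|_2\ge1}J(U)>0$. Together with the large deviation upper bound, this gives $j>0$ such that
$$J(U)\ge j\|U\|_2^q,\qquad C_A:=\mathbb E\exp(j\|A_0\|_2^q)<\infty.$$
Thus $g_J$ is non-increasing and $0\le g_J(c)\le g(jc)$, so $G_J<\infty$. As in (12), for all $t>0$ and $p\ge1$,
$$\big\|1+\|A_0\|_2/t\big\|_{L^p}\le C_A^{1/p}\exp(g(jt^q/p)).\tag{18}$$

By Assumption 5.3, the matrices with $J(U)<\infty$ have trivial common kernel. After scaling, finitely many of them satisfy $\max_i\|U_ix\|_2\ge3\|x\|_2$ for all $x$. Choosing the best $U_i$ at each step gives $g_J(c)\ge\log2-c\max_iJ(U_i)$. Hence $G_J>0$.

Next, we put (17) in the form (1), as in [7]. Choose $0<a<a'$ such that $\bar A+a'I_d$ is Hurwitz, with $\alpha a>1/2$ if $z=1$. The Lyapunov equation gives an inner product with $\langle x,\bar Ax\rangle_c\le-a'\|x\|_c^2$. For small $\epsilon_0>0$, we then have $\|I_d+\epsilon_0\bar A\|_c\le1-\epsilon_0a$.

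Take $F(x,Y_k)=x+\epsilon_0(A_kx-b_k)$ and stepsizes $\alpha_k/\epsilon_0$. The hypotheses of Theorem 2.1 hold with $u_k=0$, $\nu=z/2$, the given $q$, and some $\sigma$. We will prove that
$$\Phi(p)\sim\alpha^{1/z}G_Jp^{1+r}.\tag{19}$$
With this function in place of $\phi$, Section 3.4 gives the upper bound on the tail of $X$. Since $W_k\le C(1+X)$, Lemma 4.1 gives the matching lower bound. Thus (19) implies the theorem.

### B.2 A Sharp One-Step Estimate

Barabanov's theorem [2, 19] states that a compact set $\mathcal M$ of matrices with no nontrivial common invariant subspace admits a norm with $\max_{M\in\mathcal M}|Mx|=\operatorname{jsr}(\mathcal M)|x|$ for all $x$. Applying it to the closure of the set defining $g_J(c)$, we obtain a norm $|\cdot|_{(c)}$ with
$$\sup_Ue^{-cJ(U)}|(I_d+U)x|_{(c)}=e^{g_J(c)}|x|_{(c)}.$$

Let $f_t(x)$ be the $L^{t^q/c}$ norm of $|(I_d+A_0/t)x|_{(c)}$. Varadhan's lemma [9, Theorem 4.3.1] states that
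$$t^{-q}\log\mathbb E\,e^{t^q\psi(A_0/t)}\to\sup_U(\psi(U)-J(U))$$
for continuous $\psi$, provided that $t^{-q}\log\mathbb E\,e^{2t^q\psi(A_0/t)}$ stays bounded above. Take $\psi(U)=c^{-1}\log(\epsilon+|(I_d+U)x|_{(c)})$, for which the condition follows from (18). Letting $\epsilon\downarrow0$ gives $f_t(x)\to e^{g_J(c)}|x|_{(c)}$. The $f_t$ are seminorms for large $t$, so the convergence is uniform on the unit sphere.

Put $n=\alpha^{1/z}p^r$ and $c_k=1/(p\alpha_k^q)=((k+h)/n)^{zq}$. Take $t=1/\alpha_k$, so that $p=t^q/c_k$. By monotonicity of $L^p$ norms, for fixed $c,\epsilon>0$, all large $k$, and all $x$,
$$\big\||(I_d+\alpha_kA_k)x|_{(c)}\big\|_{L^p}\ \begin{cases}\le e^{g_J(c)+\epsilon}|x|_{(c)},&\text{if }c_k\ge c,\\ \ge e^{g_J(c)-\epsilon}|x|_{(c)},&\text{if }c_k\le c.\end{cases}\tag{20}$$

### B.3 Proof of Eq. (19)

Fix $\epsilon>0$ and a partition $0<v_0<\dots<v_l$. Let segment $i$ consist of the $k$ with $(k+h)/n\in[v_i,v_{i+1})$. It has $n(v_{i+1}-v_i)+\mathcal O(1)$ elements, all of which are large when $p$ is large.

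*Upper bound.* We have
$$\tilde x_{k+1}=(I_d+\alpha_kA_k)\tilde x_k+\alpha_k(A_kx^*-b_k).$$
The last term has $L^p$ norm $\mathcal O(p^{1/q})$, and $A_k$ is independent of $\tilde x_k$. On segment $i$, apply (20) with $c=v_i^{zq}$. For the other $k<N_p$, apply (18).

All the resulting factors are at least $1$. The norm changes at most $l+1$ times, which costs a constant factor. The additive terms cost a factor polynomial in $p$. Finally, $N_p/p=o(n)$ by Lemma 3.4. Hence (11) gives
$$\limsup_{p\to\infty}\frac{\Phi(p)}{pn}\le\sum_i(v_{i+1}-v_i)\big(g_J(v_i^{zq})+\epsilon\big)+\int_{(0,v_0)\cup(v_l,\infty)}g(jv^{zq})\,dv.$$

*Lower bound.* Let $k_0$ be the first index of segment $0$. Let $\{x_k'\}$ be the trajectory obtained by replacing $(A_{k_0-1},b_{k_0-1})$ with an independent copy.

The total variance of $A_0x-b_0$ is a nonnegative quadratic polynomial in $x$, so it attains its infimum. By Assumption 5.3, this infimum is positive. Thus, for $p\ge2$, the $L^p$ norm of $x_{k_0}-x_{k_0}'$ is at least $c'\alpha_{k_0-1}=e^{-o(n)}$, where $c'>0$.

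For $k\ge k_0$,
$$x_{k+1}-x_{k+1}'=(I_d+\alpha_kA_k)(x_k-x_k').$$
On segment $i$, apply the lower bound in (20) with $c=v_{i+1}^{zq}$. Since $x_k$ and $x_k'$ have the same law, the $L^p$ norm of their difference is at most twice that of $\tilde x_k$. Therefore,
$$\liminf_{p\to\infty}\frac{\Phi(p)}{pn}\ge\sum_i(v_{i+1}-v_i)\big(g_J(v_{i+1}^{zq})-\epsilon\big).$$

Let $\epsilon\downarrow0$, refine the partition, and let $v_0\downarrow0$ and $v_l\uparrow\infty$. Since $g_J$ is monotone, both bounds tend to $G_J$. This proves (19) and Theorem 5.1. ∎
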